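\documentclass[a4paper, 10pt, oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\copt}{C_{\mathrm{opt}}}
\newcommand{\rnd}[2]{\langle #1 \rangle_{#2}}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\begin{document}

\title{Near-Linear Approximation Schemes for Min-Plus Dynamic Programs with an Integer Resource Bound}
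\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic program that uses only minima and sums of nonnegative weights can be evaluated in time nearly linear in its size $M$. A resource constraint makes the problem NP-hard; for paths, it gives the Restricted Shortest Path (RSP) problem. The usual approximation schemes round the costs and need a table whose length grows linearly with the number $N$ of steps in a solution. We show that this growth can be avoided for every such program, even if it branches and has cyclic dependencies. For nonnegative real costs, nonnegative integer resource values and a resource bound $R$, we compute a $(1+\varepsilon)$-approximation that never exceeds $R$ in deterministic time $(M/\varepsilon^2) \cdot \mathrm{polylog}(M, N, R, 1/\varepsilon)$. Up to the logarithmic factors, this is the time that the textbook exact algorithm needs when the costs are integers and the optimum is at most $1/\varepsilon$. For acyclic programs, the same holds for maximisation. The method also yields approximate Pareto sets for any fixed number of integer costs, with a higher power of $1/\varepsilon$. Applications include resource-constrained parsing, polygon triangulation and Steiner trees with few terminals.
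\end{abstract}

\section{Introduction}

Shortest paths, optimal parse trees, optimal triangulations and Steiner trees are all computed by dynamic programs built from minima and sums. In applications, a solution often has to respect a bound on a second quantity such as delay or memory. The resulting problem is NP-hard already for paths \cite{garey1979}. We ask how much more expensive than the unconstrained problem it is to approximate. To treat all such programs at once, we use their standard description as directed hypergraphs \cite{gallo1993, knuth1977, martin1990}.

\begin{definition}
A \emph{program} $H = (V, E, c, r)$ consists of states $V$ and rules $E$. A rule $e$ has the form $v \leftarrow (u_1, \dots, u_d)$ with $d \geq 0$. It has a cost $c(e) \in \bbR_0^+$ and a resource consumption $r(e) \in \bbN_0$. We call $v$ the head and $u_1, \dots, u_d$ the tails of $e$. A rule without tails is an \emph{axiom}. The \emph{size} $M$ of $H$ is $|V|$ plus the sum of $1 + d$ over all rules. The program is \emph{acyclic} if the states can be ordered so that every tail precedes its head.

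A \emph{derivation} of $v$ is a finite tree whose root is a rule $v \leftarrow (u_1, \dots, u_d)$ and whose subtrees are derivations of $u_1, \dots, u_d$. For a derivation $P$, let $c(P)$ and $r(P)$ be the sums of $c$ and $r$ over its nodes. Given a target $t \in V$ and a bound $R \in \bbN_0$, a derivation $P$ of $t$ is \emph{feasible} if $r(P) \leq R$. We assume that one exists, and write $\copt$ for the least cost of a feasible derivation. A \emph{$(1+\varepsilon)$-approximation} is a feasible derivation of cost at most $(1+\varepsilon)\copt$. In the maximisation version, $\copt$ is the largest cost of a feasible derivation, and we ask for cost at least $\copt/(1+\varepsilon)$.
\end{definition}

We denote by $N$ a given upper bound on the number of nodes of those derivations of $t$ in which no head is repeated on a path from the root. Cutting out a repetition increases neither $c$ nor $r$, so some optimal derivation has at most $N$ nodes. The RSP problem on a graph with $n$ vertices and $m \geq n-1$ edges is the special case with one axiom for the start vertex and one rule $v \leftarrow (u)$ per edge. Here $M \in \calO(m)$ and $N = n$.

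Throughout, $0 < \varepsilon \leq 1$. As in \cite{holzmuller2017, xue2008}, an arithmetic operation takes constant time; Remark \ref{rem:bits} discusses the length of the numbers. The notation $\softO$ hides factors polylogarithmic in $M$, $N$, $R$ and $1/\varepsilon$. Derivations are output with shared subtrees.

\subsection{Related Work}

For RSP, Hassin \cite{hassin1992} obtained a fully polynomial time approximation scheme (FPTAS) by rounding the costs to small integers and applying an exact dynamic program. The runtime was lowered to $\calO(nm(1/\varepsilon + \log\log n))$ by Lorenz and Raz \cite{lorenz2001} and to $\calO(nm(1/\varepsilon + \log\log\log n))$ by Xue et al.\ \cite{xue2008}. Holzm\"uller \cite{holzmuller2017} points out that such schemes, for RSP as for other problems, have two steps: find a scaling factor, then fill the table. For planar graphs and several other classes, he makes the first step as cheap as the second, which gives time $\calO(nm/\varepsilon)$. These results allow real resource values. The present paper is about the second step.

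Faster algorithms for paths are known if the resource bound may also be exceeded by a factor $1+\varepsilon$. Bernstein \cite{bernstein2012} treated undirected graphs. Ashvinkumar, Bernstein and Karczmarz \cite{abk2025} broke the $nm$ bound for directed graphs, and also gave an $\softO(n^2/\varepsilon)$ algorithm for acyclic graphs that is exact in one criterion. Recently, Ashvinkumar \cite{ashvinkumar2026} reached deterministic time $m/\varepsilon^9$, up to logarithmic factors, with an error in both criteria. His algorithm extends to any fixed number of criteria.

General methods for turning a dynamic program into an FPTAS either round the input \cite{ibarra1975, pruhs2007} or thin out the table after every step \cite{halman2014, woeginger2000}. Approximate Pareto sets were studied in \cite{papadimitriou2000}, and those that are exact in one objective in \cite{herzel2021}. Both methods divide the permitted error among the steps of a solution. In our setting, rounding needs about $N/\varepsilon$ table entries per state. Thinning needs about $d/\varepsilon$ entries for an acyclic program of depth $d$. A rule with two tails then combines two tables of this length.

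\subsection{Contribution}

We give a deterministic FPTAS with runtime $\softO(M/\varepsilon^2)$ for every program with nonnegative integer resource values (Corollary \ref{cor:real}). For acyclic programs, it also solves the maximisation version. If $N$ and $R$ are polynomial in $M$, a resource constraint thus costs only a polylogarithmic factor for fixed $\varepsilon$. The result follows from Theorem \ref{thm:main}, which computes approximate Pareto sets for all states at once. Table \ref{table:complexity} lists some consequences.

\begin{table}[hbt]
\begin{center}
\caption{Time for a $(1+\varepsilon)$-approximation that respects the resource bound. Uncited entries come from the standard argument in Section \ref{sec:exact}. Our bounds require integer resource values and hide powers of $\log R$; the other bounds do not.} \label{table:complexity}
\medskip
\renewcommand{\arraystretch}{1.25}
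\begin{tabular}{|c|c|c|}
\hline
Problem & Rounding the costs & Our result \\
\hline
any program & $\softO(MN^2/\varepsilon^2)$ & $\softO(M/\varepsilon^2)$ \\
\hline
parsing, $n$ letters, $g$ productions & $\softO(gn^5/\varepsilon^2)$ & $\softO(gn^3/\varepsilon^2)$ \\
\hline
triangulating a convex $n$-gon & $\softO(n^5/\varepsilon^2)$ & $\softO(n^3/\varepsilon^2)$ \\
\hline
Steiner tree, $h$ terminals & $\softO(3^h n^3/\varepsilon^2 + 2^h nm/\varepsilon)$ & $\softO((3^h n + 2^h m)/\varepsilon^2)$ \\
\hline
RSP & $\calO(nm(1/\varepsilon + \log\log\log n))$ \cite{holzmuller2017, xue2008} & $\softO(m/\varepsilon^2)$ \\
\hline
\end{tabular}
\end{center}
\end{table}

We keep the exact recurrence, but store it only on a short geometric grid of cost budgets. Values between grid points are interpolated linearly, and $\infty$ is replaced by a finite penalty. Linear interpolation is the same as rounding the budget at random, a familiar view in numerical control \cite{kushner2001}. The idea of treating the remaining budget in RSP as a random process, and a table entry as the value of the best adaptive strategy, is taken from Ashvinkumar \cite{ashvinkumar2026}, who runs Poisson clocks along the path.

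A derivation has no single path along which a clock could run. Its budget must be divided among subtrees of very different costs, and none of them may run short. We therefore make all noise relative: when a fraction $\alpha$ of a budget is split off, the remainder receives noise whose relative variance is proportional to $\alpha$. One inequality (Lemma \ref{lemma:split}) then controls the error in both directions, for trees of any shape. The same rule lets us evaluate balanced splits on coarser grids, which gives the exponent $2$.

Section \ref{sec:exact} recalls the exact algorithm. Section \ref{sec:schemes} constructs the interpolated table, and Section \ref{sec:main} contains the main results.

\section{Exact Solution for Integer Cost} \label{sec:exact}

We first simplify the program. For each rule with tails, we move its cost and resource consumption to an axiom of a new state, and add this state as a further tail. We then replace rules with more than two tails by chains of rules with two tails. Finally, for each rule $v \leftarrow (u, w)$ we add its mirror image $v \leftarrow (w, u)$. The size remains $\calO(M)$, acyclicity is preserved, and derivations can be translated in both directions without changing $c$ or $r$. Whenever we build a table, we assume this \emph{normal form}: every rule is an axiom or has two tails, and only axioms carry weights.

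Without the constraint, the problem is solved by a variant of Dijkstra's algorithm.

\begin{lemma}[Knuth \cite{knuth1977}] \label{lemma:knuth}
Given one nonnegative weight per rule, minimum-weight derivations of all states that have a derivation can be found in total time $\calO(M \log M)$.
\end{lemma}

Now let the costs be integers, and let $r_{v,i}$ be the least resource consumption of a derivation of $v$ with cost at most $i$. Then
\begin{equation} \label{eq:exact}
r_{v,i} = \min\Bigl\{ \min_{\substack{e \text{ axiom of } v \\ c(e) \leq i}} r(e),\ \min_{v \leftarrow (u,w)}\ \min_{0 \leq y \leq i/2} \bigl( r_{u,i-y} + r_{w,y} \bigr) \Bigr\}.
\end{equation}
Row $0$ is obtained from Lemma \ref{lemma:knuth}. In a row $i \geq 1$, only the terms with $y = 0$ refer to the same row. They act as edges from $u$ to $v$ of length $r_{w,0}$, so one shortest path computation completes the row. This is how zero-cost edges are handled in \cite{holzmuller2017, xue2008}. Computing $b$ rows takes time $\calO(Mb^2 + Mb\log M)$.

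The standard FPTAS rounds every cost to a multiple of about $\varepsilon\copt/N$ and uses $b \in \Theta(N/\varepsilon)$. A coarser unit does not work, because all $N$ rounding errors may have the same sign.

\section{Approximation Schemes} \label{sec:schemes}

Up to Theorem \ref{thm:main}, the costs are integers, and we are interested in derivations of cost at most a given $C \geq 1$. We treat minimisation and maximisation together; in the latter case, the program is acyclic. We double all costs, so that every positive cost is at least $2$. Let $U = 2^\ell$ be the smallest power of two with $U \geq 2C$, and put
\[
\gamma \coloneqq \varepsilon/4, \qquad W \coloneqq 2U, \qquad Z \coloneqq W(R+1).
\]
Resource values will be multiplied by $W$, and $Z$ will take the place of $\infty$. Let $p \geq 256$ be the smallest power of two such that
\begin{equation} \label{eq:D}
D \coloneqq (1+\gamma)^{p/2} \geq 4ZU^{65}.
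\end{equation}
Then $p \in \calO(\varepsilon^{-1}\log Z)$ and $1/p \leq \gamma$. We make no attempt to optimise constants.

\subsection{Interpolation}

\begin{definition}
Define $J$ by $2^J = p/16$. For $0 \leq j \leq J$, divide each interval $[2^a, 2^{a+1}]$ with $0 \leq a < \ell$ into $p2^j$ cells of equal width, and let $\Gamma_j$ be the set of their endpoints. Thus $\Gamma_0 \subseteq \dots \subseteq \Gamma_J$. We write $\Gamma \coloneqq \Gamma_J$ and $K \coloneqq |\Gamma| \in \Theta(\ell p^2)$.

For $x \in [1,U]$, let $x^- \leq x \leq x^+$ be the nearest points of $\Gamma_j$ on either side. Let $\rnd{x}{j}$ be the random variable with values in $\{x^-, x^+\}$ and mean $x$. We also set $\rnd{0}{j} \coloneqq 0$.
\end{definition}

For a function $f$ on $\Gamma_j$, the expectation $\Ex f(\rnd{x}{j})$ is its linear interpolation at $x$. The algorithm only computes such expectations and makes no random choices. We will repeatedly use that
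\begin{equation} \label{eq:width}
x^+ - x^- \leq \frac{x}{p2^j}.
\end{equation}

\begin{lemma} \label{lemma:moments}
Let $x \in [1,U]$, and let $q$ be a real number with $|q| \leq p$.
\begin{itemize}
\item[(a)] For every $j$, we have $\Ex (\rnd{x}{j}/x)^q \leq \exp(4^{-j}/2)$.
\item[(b)] If $x = (1-\alpha)B$ with $B \in \Gamma$ and $0 \leq \alpha \leq 1/2$, then $\Ex (\rnd{x}{J}/x)^q \leq \exp(64\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
The variable $\xi \coloneqq \rnd{x}{j}/x$ has mean $1$ and lies in $[1-1/p, 1+1/p]$. On this interval, the second derivative of $z \mapsto z^q$ is at most $p(p+1)(1-1/p)^{-p-2} \leq 4p^2$. Taylor's formula gives
\[
\Ex \xi^q \leq 1 + 2p^2 \operatorname{Var}\xi \leq \exp(2p^2\operatorname{Var}\xi), \qquad \text{where} \quad \operatorname{Var}\xi = \frac{(x - x^-)(x^+ - x)}{x^2}.
\]
By \eqref{eq:width}, the variance is at most $4^{-j}/(4p^2)$, which proves (a). In (b), we have $x - x^- \leq 16x/p^2$. Since $B$ is a grid point, we also have $x^+ - x \leq \alpha B \leq 2\alpha x$. Hence the variance is at most $32\alpha/p^2$.
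\end{proof}

Put $\theta_j \coloneqq \exp(4^{-j}/2)$ for $j < J$, and $\theta_J \coloneqq 1$. By Lemma \ref{lemma:moments}(a), and because $\rnd{B}{J} = B$,
\begin{equation} \label{eq:theta}
\Ex \rnd{B}{j}^q \leq \theta_j B^q \qquad \text{for all } B \in \Gamma \text{ and } |q| \leq p.
\end{equation}
The next lemma says that a split pays for all three roundings that it involves: of the budget and of its two parts.

\begin{lemma} \label{lemma:split}
Let $B \in \Gamma_j$ and $y = \alpha B \geq 1$ with $\alpha \leq 1/2$. If $j < J$, assume also that $\alpha \geq 4^{-j}/8$. Then, for $|q| \leq p$,
\[
(1-\alpha)^{65}\, \Ex\left(\frac{\rnd{B-y}{j}}{B-y}\right)^{q} + \alpha^{65}\, \Ex\left(\frac{\rnd{y}{J}}{y}\right)^{q} \leq \frac{1}{\theta_j}.
\]
\end{lemma}

\begin{proof}
The first expectation times $\theta_j$ is at most $\exp(64\alpha)$. For $j = J$, this is Lemma \ref{lemma:moments}(b). For $j < J$, Lemma \ref{lemma:moments}(a) bounds the product by $\exp(4^{-j}) \leq \exp(8\alpha)$. The second expectation times $\theta_j$ is at most $\exp(1) < 3$. Hence $\theta_j$ times the left-hand side is at most
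\[
(1-\alpha)^{65}\exp(64\alpha) + 3\alpha^{65} \leq (1-\alpha) + \alpha = 1. \qedhere
\]
\end{proof}

\subsection{The Table}

Our table has one row for each budget $B \in \{0\} \cup \Gamma$. An axiom $e$ is \emph{accepted} at $B$ if $c(e) \leq (1+\gamma)B$ in the case of minimisation, and if $c(e) \geq B/(1+\gamma)$ in the case of maximisation. We sort the splits in \eqref{eq:exact} into levels according to the share of the smaller part:
\[
Y_j(B) \coloneqq [1,\infty) \cap [4^{-j}B/8,\ 4^{-j}B/2] \quad (j < J), \qquad Y_J(B) \coloneqq \{0\} \cup [1,\ 4^{-J}B/2].
\]
Some of these intervals may be empty.

\begin{definition} \label{def:table}
A \emph{table} consists of integers $T_v(B) \in [0,Z]$ for $v \in V$ and $B \in \{0\} \cup \Gamma$ with the following properties. The entry $T_v(0)$ is the minimum of $Z$ and the values $Wr(P)$, where $P$ ranges over the derivations of $v$ whose axioms are all accepted at $0$. For a rule $e$ of the form $v \leftarrow (u,w)$ and for $B \in \Gamma_j$, let
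\begin{equation} \label{eq:S}
S_{e,j}(B) \coloneqq \min\Bigl\{ Z,\ \min_{y \in Y_j(B)} \bigl( \Ex T_u(\rnd{B-y}{j}) + \Ex T_w(\rnd{y}{J}) \bigr) \Bigr\}.
\end{equation}
For $B \in \Gamma$, the entry $T_v(B)$ is the minimum of the following \emph{offers}:
\begin{itemize}
\item[(i)] $Z$;
\item[(ii)] $Wr(e)$, for every axiom $e$ of $v$ that is accepted at $B$;
\item[(iii)] $\lceil \Ex S_{e,j}(\rnd{B}{j}) \rceil$, for every rule $e$ with head $v$ and two tails, and every level $j$;
\item[(iv)] for minimisation only, $T_v(B_{\mathrm{prev}})$, where $B_{\mathrm{prev}}$ is the predecessor of $B$ in $\{0\} \cup \Gamma$.
\end{itemize}
\end{definition}

We call a split $y \in Y_J(B)$ \emph{short} if $y \leq B - B_{\mathrm{prev}}$. As we will see, only short splits create dependencies within a row. Algorithm \ref{alg:table} resolves them in the manner of Dijkstra's algorithm.

\begin{algorithm}[hbt]
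\begin{algorithmic}[1]
\Function{InterpolatedTable}{$H, C, R, \varepsilon$}
  \State Compute row $0$ by Lemma \ref{lemma:knuth}
  \For{$B \in \Gamma$ in increasing order}
    \State Initialise each $T_v(B)$ with its least offer, ignoring short splits
    \While{some state is not fixed in row $B$}
      \State Choose an unfixed state $u$: the first in the acyclic order if $H$ is acyclic,
      \Statex \hspace{2.2cm} and otherwise one with the least $T_u(B)$
      \State Fix $T_u(B)$
      \For{each rule $v \leftarrow (u,w)$ with $v$ not fixed}
        \State Lower $T_v(B)$ to the best offer of this rule with a short split, if that is smaller
      \EndFor
    \EndWhile
  \EndFor
\EndFunction
\end{algorithmic}
\caption{Filling the table row by row} \label{alg:table}
\end{algorithm}

\begin{lemma} \label{lemma:runtime}
Algorithm \ref{alg:table} computes a table in time $\calO(MK(\log^3 K + \log M))$. Each entry with $B \in \Gamma$ is attained by an offer whose minimising splits refer only to entries fixed before it.
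\end{lemma}

\begin{proof}
Consider row $B$. Let $j < J$ and $s \coloneqq 1/(p2^j)$. Since $16 \cdot 2^j < p$, we have $2s < 4^{-j}/8$. By \eqref{eq:width}, an offer of level $j$ refers to $T_u$ only at budgets of at most
\[
B(1+s)^2(1 - 4^{-j}/8) < B.
\]
On every level, it refers to $T_w$ only at budgets of at most $B(1+1/p)^2/2 < B$. On level $J$, a split with $y \geq B - B_{\mathrm{prev}}$ also refers only to earlier rows. Hence the initialisation is well defined.

A short split offers a convex combination of $T_u(B)$ and $T_u(B_{\mathrm{prev}})$, plus a nonnegative number from earlier rows, rounded up. If $H$ is acyclic, all these offers are made before the head is fixed. Otherwise we are minimising, so $T_u(B_{\mathrm{prev}}) \geq T_u(B)$ by (iv), and the offer is at least $T_u(B)$. The states are therefore fixed in order of nondecreasing value, and no offer is smaller than an entry that is already fixed. This proves everything except the runtime.

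For each state $w$, we keep a balanced binary tree over $\Gamma$. Once all rows below a node are complete, the node stores the lower convex hull of the corresponding points $(y, T_w(y))$. This takes time $\calO(K\log K)$ per state. Given a slope $\lambda$ and an interval within the completed rows, we can then minimise $\Ex T_w(\rnd{y}{J}) + \lambda y$ over the interval in time $\calO(\log^2 K)$. Indeed, the minimum is attained at an endpoint or at a grid point, and the grid points are covered by binary searches on $\calO(\log K)$ hulls.

To evaluate \eqref{eq:S}, we use one such query for each linear piece of $y \mapsto \Ex T_u(\rnd{B-y}{j})$. The range of $y$ has length at most $4^{-j}B/2$, and the cells of $\Gamma_j$ meeting $[B/2,B]$ have width at least $B/(4p2^j)$. So there are $\calO(p2^{-j})$ pieces. On level $J$, the short splits belong to a single piece, which is handled when $u$ is fixed.

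Each value $S_{e,j}(B)$ is computed once and stored. As $|\Gamma_j| \in \calO(\ell p2^j)$, this makes $\calO(\ell p^2) = \calO(K)$ queries per rule and level, and there are $\calO(\log K)$ levels. The priority queue adds $\calO(M\log M)$ per row.
\end{proof}

\subsection{Main Results} \label{sec:main}

An entry of the table need not correspond to any single derivation. We show first that every derivation makes some entry small, and then that every small entry yields a derivation. Let
\[
\psi(z) \coloneqq \frac{z^{p/2} + z^{-p/2}}{D}.
\]
This function is tiny near $z = 1$, and it is at least $1$ outside the interval $[1/(1+\gamma), 1+\gamma]$.

\begin{lemma} \label{lemma:upper}
Let $P$ be a derivation of $v$ with cost $x$. If $x = 0$, then $T_v(0) \leq Wr(P)$. If $x > 0$, then
\[
T_v(B) \leq Wr(P) + (x-1) + Zx^{65}\psi(B/x) \qquad \text{for all } B \in \Gamma.
\]
\end{lemma}

\begin{proof}
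Axioms of cost zero are accepted at $0$, which gives the first claim. We prove the second by induction on the number of nodes of $P$. Since $T_v(B) \leq Z$, we may assume that $1/(1+\gamma) \leq B/x \leq 1+\gamma$. If $P$ is an axiom, it is then accepted at $B$, and we are done.

Otherwise, let $v \leftarrow (u,w)$ be the root of $P$, with subtrees $P_1, P_2$ of costs $x_1, x_2$. By mirroring, we may assume $x_1 \geq x_2$. If $x_2 = 0$, the split $y = 0$ gives $T_v(B) \leq T_u(B) + T_w(0)$, and the claim follows by induction.

Let $x_2 > 0$ and $\alpha \coloneqq x_2/x$. If $\alpha \leq 4^{-J}/2$, put $j \coloneqq J$. Otherwise choose $j < J$ with $4^{-j}/8 \leq \alpha \leq 4^{-j}/2$. We round the budget to $B' \coloneqq \rnd{B}{j}$ and split it in proportion to the costs, taking $y \coloneqq \alpha B'$. Since
\[
y = x_2 \cdot \frac{B'}{x} \geq 2 \cdot \frac{1 - 1/p}{1+\gamma} \geq 1,
\]
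we have $y \in Y_j(B')$ for every outcome of $B'$. Given $B'$, let $X_1 \coloneqq \rnd{B'-y}{j}$ and $X_2 \coloneqq \rnd{y}{J}$. Offer (iii) and the induction hypothesis yield
\begin{align*}
T_v(B) &\leq 1 + \Ex T_u(X_1) + \Ex T_w(X_2) \\
&\leq Wr(P) + (x-1) + Z\sum_{i=1}^2 x_i^{65}\,\Ex\psi(X_i/x_i).
\end{align*}
The number that is rounded to $X_i$ equals $x_iB'/x$. Let $q \in \{p/2, -p/2\}$. Applying Lemma \ref{lemma:split} to each outcome of $B'$, and then \eqref{eq:theta}, we obtain
\[
\sum_{i=1}^2 x_i^{65}\,\Ex(X_i/x_i)^q \leq \frac{x^{65}}{\theta_j}\,\Ex(B'/x)^q \leq x^{65}(B/x)^q.
\]
Adding these inequalities for the two values of $q$ and dividing by $D$ completes the induction.
\end{proof}

For the converse, fix $q \coloneqq p/2$ for minimisation and $q \coloneqq -p/2$ for maximisation. In both cases, we want $c(P)^q$ to be small.

\begin{definition}
A \emph{witness} for $v$ is a derivation $P$ of $v$ or the dummy $\bot$. We set
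\[
\rho(P) \coloneqq Wr(P), \quad \mu(P) \coloneqq c(P)^q, \qquad \rho(\bot) \coloneqq Z, \quad \mu(\bot) \coloneqq 0,
\]
where $0^q = \infty$ for $q < 0$. A rule $v \leftarrow (u,w)$ combines witnesses $\omega_1$ for $u$ and $\omega_2$ for $w$ into a witness $\omega$ for $v$. The result is $\bot$ if one of the two is $\bot$, and otherwise it is the derivation with these subtrees.
\end{definition}

The function $z \mapsto z^q$ is convex. Hence, for every $\alpha \in (0,1)$, a combined witness satisfies
\begin{equation} \label{eq:combine}
\rho(\omega) \leq \rho(\omega_1) + \rho(\omega_2), \qquad \mu(\omega) \leq (1-\alpha)^{1-q}\mu(\omega_1) + \alpha^{1-q}\mu(\omega_2).
\end{equation}

\begin{lemma} \label{lemma:witness}
Within the time bound of Lemma \ref{lemma:runtime}, we can store at most two witnesses for $v$ with each entry $T_v(B)$ such that the following holds. For $B = 0$, there is one witness. It satisfies $\rho = T_v(0)$ and, for minimisation, $\mu = 0$. For $B \in \Gamma$, there is a probability distribution on the stored witnesses with
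\begin{equation} \label{eq:witness}
\Ex\rho \leq T_v(B) \qquad \text{and} \qquad \Ex\mu \leq DB^{q+64}.
\end{equation}
\end{lemma}

\begin{proof}
In row $0$, we store $\bot$ if $T_v(0) = Z$, and otherwise the derivation found by Lemma \ref{lemma:knuth}. We treat the other entries in the order in which they were fixed, following the offers from Lemma \ref{lemma:runtime}. At first, we allow a constant number of witnesses.

For offer (i), take $\bot$. For offer (ii), take the axiom; being accepted means that $\mu \leq DB^q$, and $B \geq 1$. For offer (iv), reuse the witnesses of the previous row, which is valid because $q + 64 > 0$ in this case.

Consider offer (iii) with the rule $e \colon v \leftarrow (u,w)$ and level $j$. For each outcome $B'$ of $\rnd{B}{j}$, we construct a random witness with
\begin{equation} \label{eq:conditional}
\Ex\rho \leq S_{e,j}(B') \qquad \text{and} \qquad \Ex\mu \leq D(B')^{q+64}/\theta_j.
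\end{equation}
If $S_{e,j}(B') = Z$, take $\bot$. Otherwise, let $y = \alpha B'$ be the minimising split. Draw $X_1 \coloneqq \rnd{B'-y}{j}$ and $X_2 \coloneqq \rnd{y}{J}$. Then draw $\omega_1$ and $\omega_2$ from the distributions of the entries $T_u(X_1)$ and $T_w(X_2)$, and combine them into $\omega$. The bound on $\Ex\rho$ follows from \eqref{eq:combine}.

If $y = 0$, then $j = J$, $X_1 = B'$ and $\mu(\omega) \leq \mu(\omega_1)$. Indeed, for minimisation $\omega_2$ is $\bot$ or has cost zero, and for maximisation additional cost can only decrease $\mu$. If $y > 0$, we use \eqref{eq:combine}, the induction hypothesis, and Lemma \ref{lemma:split} with the exponent $q + 64 \in [-p,p]$:
\begin{align*}
\Ex\mu(\omega) &\leq D\left( (1-\alpha)^{1-q}\,\Ex X_1^{q+64} + \alpha^{1-q}\,\Ex X_2^{q+64} \right) \\
&= D(B')^{q+64}\left( (1-\alpha)^{65}\,\Ex\Bigl(\frac{X_1}{B'-y}\Bigr)^{q+64} + \alpha^{65}\,\Ex\Bigl(\frac{X_2}{y}\Bigr)^{q+64} \right) \\
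&\leq D(B')^{q+64}/\theta_j.
\end{align*}
This proves \eqref{eq:conditional}. Averaging over $B'$ and using \eqref{eq:theta} gives \eqref{eq:witness}.

The resulting distribution is supported on $\calO(1)$ witnesses, all with finite $\mu$. Among the distributions on these witnesses with $\Ex\rho \leq T_v(B)$, we choose one that minimises $\Ex\mu$. This linear program has two constraints apart from nonnegativity, so a basic optimal solution uses at most two witnesses. A derivation is stored as its root, two pointers, and its values of $c$ and $r$. Each power $\mu$ takes $\calO(\log p)$ operations by repeated squaring.
\end{proof}

We can now prove the main theorem.

\begin{theorem} \label{thm:main}
Let $H$ be a program of size $M$ with nonnegative integer costs and resource values, and let $C \geq 1$ and $R \geq 0$ be integers. For some
\[
K \in \calO\bigl(\varepsilon^{-2}\log(2C)\log^2(2C(R+1))\bigr),
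\]
a deterministic algorithm with runtime $\calO(MK(\log^3 K + \log M))$ computes a list of $\calO(K)$ derivations for each state $v$, with the following property. For every derivation $P$ of $v$ with $c(P) \leq C$ and $r(P) \leq R$, the list contains a derivation $P'$ with
\[
r(P') \leq r(P) \qquad \text{and} \qquad c(P') \leq (1+\varepsilon)c(P).
\]
If $H$ is acyclic, we can instead guarantee $r(P') \leq r(P)$ and $c(P') \geq c(P)/(1+\varepsilon)$.
\end{theorem}

\begin{proof}
The list of $v$ consists of the derivations stored for $v$ in Lemma \ref{lemma:witness}. Let $x \leq U$ be the doubled cost of $P$. If $x = 0$, then $T_v(0) \leq Wr(P) < Z$, and the witness in row $0$ is the required derivation.

Otherwise, let $B$ be the smallest point of $\Gamma$ with $B \geq x$. Then $B \leq (1+1/p)x$, and so $\psi(B/x) \leq 4/D$. Lemma \ref{lemma:upper} and \eqref{eq:D} give
\[
T_v(B) \leq Wr(P) + (x-1) + 1 \leq Wr(P) + U.
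\]
By \eqref{eq:witness} and averaging, one of the witnesses $\omega$ stored with this entry satisfies
\begin{equation} \label{eq:extract}
\rho(\omega) + \frac{U}{2}\cdot\frac{\mu(\omega)}{DB^{q+64}} \leq Wr(P) + \frac{3U}{2} < W(r(P)+1) \leq Z.
\end{equation}
Both terms on the left are nonnegative. The first term shows that $\omega$ is a derivation $P'$ with $r(P') < r(P) + 1$. As resource values are integers, $r(P') \leq r(P)$. The second term shows that the doubled cost $x'$ of $P'$ satisfies
\[
(x'/B)^q \leq 2ZU^{63}D \leq D^2 = (1+\gamma)^{2|q|}.
\]
For minimisation, this gives $x' \leq (1+\gamma)^2B \leq (1+\gamma)^3x \leq (1+\varepsilon)x$. For maximisation, it gives $x' \geq B/(1+\gamma)^2 \geq x/(1+\varepsilon)$.
\end{proof}

The bound $C$ enters only through its logarithm. A very rough estimate of the optimum is therefore enough, and real costs can be handled as well.

\begin{corollary} \label{cor:real}
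For nonnegative real costs and nonnegative integer resource values, a $(1+\varepsilon)$-approximation can be found deterministically in time $(M/\varepsilon^2)\cdot\mathrm{polylog}(M,N,R,1/\varepsilon)$. For acyclic programs, the same holds for maximisation.
\end{corollary}

\begin{proof}
We first find $L$ with $L \leq \copt \leq NL$. For minimisation, we follow Lorenz and Raz \cite{lorenz2001}. Let $L$ be the least value such that the rules of cost at most $L$ admit a feasible derivation. It is found by binary search over the rule costs, using Lemma \ref{lemma:knuth}. Every feasible derivation contains a rule of cost at least $L$. Conversely, some feasible derivation has at most $N$ nodes, each of cost at most $L$.

For maximisation, let $L$ be the largest cost of a rule that occurs in a feasible derivation. One pass in the acyclic order computes the least resource consumption $\pi(v)$ of a derivation of each state $v$. A pass in reverse order computes the least resource consumption $\sigma(v)$ of a derivation of $t$ in which one subtree for $v$ is left open. A rule $e \colon v \leftarrow (u_1,\dots,u_d)$ occurs in a feasible derivation exactly if $\sigma(v) + r(e) + \sum_i \pi(u_i) \leq R$.

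If $L = 0$, Lemma \ref{lemma:knuth} applied to the rules of cost zero gives an optimal solution. Otherwise, let $\delta \coloneqq \varepsilon/4$. Divide all costs by $\delta L/N$, and round up for minimisation and down for maximisation. Measured in the original unit, this changes the cost of an optimal derivation with at most $N$ nodes by at most $\delta\copt$. Its new cost is at most $C \coloneqq \lceil N^2/\delta \rceil + N$.

Apply Theorem \ref{thm:main} with accuracy $\delta$, and return the best feasible derivation in the list of $t$. For minimisation, its original cost is at most $(1+\delta)^2\copt \leq (1+\varepsilon)\copt$. For maximisation, it is at least $\frac{1-\delta}{1+\delta}\copt \geq \copt/(1+\varepsilon)$.
\end{proof}

\begin{remark}
For minimisation with integer costs, no bound $N$ is needed. In the spirit of the linear search in \cite{holzmuller2017}, we try $C = 2^{2^i}$ for $i = 0, 1, \dots$ until the list of $t$ contains a feasible derivation of cost at most $C$. At that point $\copt \leq C$, so the list contains a $(1+\varepsilon)$-approximation. The search stops at the latest when $C \geq 2\copt$, and the time bounds grow at least geometrically. The total time is $(M/\varepsilon^2)\cdot\mathrm{polylog}(M,\copt,R,1/\varepsilon)$.
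\end{remark}

\begin{remark} \label{rem:bits}
All table entries are integers in $[0,Z]$. Apart from reading the input, Algorithm \ref{alg:table} therefore needs only numbers of $\calO(\log(Z/\varepsilon))$ bits. The powers $\mu$ in Lemma \ref{lemma:witness} are longer, but of polynomial length, so the scheme is also an FPTAS in the bit model.

These powers need not be exact. If they are known up to a factor $1+\delta$, the second bound in \eqref{eq:witness} loses at most a factor $(1+\delta)^2$ for each of the $\calO(MK)$ entries. For a suitable $\delta \in \Theta(1/(MK))$, the total loss is at most $2$. The proof of Theorem \ref{thm:main} tolerates this: replace $D$ by $2D$ in \eqref{eq:extract} and use $4ZU^{63} \leq D$.
\end{remark}

\paragraph*{Applications}
Corollary \ref{cor:real} applies directly to the textbook programs for the unconstrained problems.

\begin{corollary}
Let the costs be nonnegative reals and the resource values nonnegative integers. A $(1+\varepsilon)$-approximation with resource consumption at most $R$ can be found in time
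\begin{itemize}
\item[(a)] $\softO(gn^3/\varepsilon^2)$ for a parse tree of a word of length $n$ in a grammar in Chomsky normal form with $g$ weighted productions;
\item[(b)] $\softO(n^3/\varepsilon^2)$ for a triangulation of a convex $n$-gon with weighted triangles;
\item[(c)] $\softO((3^hn + 2^hm)/\varepsilon^2)$ for a Steiner tree connecting a root to $h$ terminals in a directed graph with weighted edges. The case $h = 1$ is the RSP problem.
\end{itemize}
In (a) and (b), the cost may also be maximised.
\end{corollary}

\begin{proof}
In (a), the states are the pairs of a nonterminal and a subword. There is one rule for each binary production, subword and split position, and one axiom for each production that matches a letter. Thus $M \in \calO(gn^3)$ and $N = 2n-1$. In (b), the states are the pairs $i < k$ of vertices. The sides $(i,i+1)$ are axioms of weight zero, and each triangle $i < j < k$ gives a rule $(i,k) \leftarrow ((i,j),(j,k))$. Thus $M \in \calO(n^3)$ and $N \leq 2n$. Both programs are acyclic.

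In (c), we use the recursion of Dreyfus and Wagner \cite{dreyfus1971}. The states are the pairs $(v,S)$ of a vertex and a nonempty set of terminals. Each terminal $x$ gives an axiom for $(x,\{x\})$. Each edge $(v,u)$ gives rules $(v,S) \leftarrow ((u,S))$, which carry its weights. Each partition of $S$ into nonempty sets $S_1, S_2$ gives rules $(v,S) \leftarrow ((v,S_1),(v,S_2))$. The target consists of the root and the set of all terminals.

Every inclusion-minimal Steiner tree corresponds to a derivation with the same weights. Conversely, the edges used by a derivation contain a Steiner tree whose weights are no larger. We have $M \in \calO(3^hn + 2^hm)$. A derivation involves at most $2h-1$ sets $S$, so $N \leq 2hn$.
\end{proof}

\paragraph*{Several Costs}
Our estimates concern each budget separately, so several budgets can be handled side by side. For simplicity, we use only the finest grid here.

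\begin{theorem}
Fix $k \geq 1$, and let $H$ have nonnegative integer costs $c_1, \dots, c_k$ and nonnegative integer resource values. In deterministic time $(M/\varepsilon^{4k})\cdot\mathrm{polylog}(M,C,R,1/\varepsilon)$, we can compute a list of derivations for each state $v$, with the following property. For every derivation $P$ of $v$ with $r(P) \leq R$ and $c_i(P) \leq C$ for all $i$, the list contains a derivation $P'$ with $r(P') \leq r(P)$ and $c_i(P') \leq (1+\varepsilon)c_i(P)$ for all $i$. If $H$ is acyclic, then for any prescribed set of indices $i$, the last condition may be replaced by $c_i(P') \geq c_i(P)/(1+\varepsilon)$.
\end{theorem}

\begin{proof}
Put $W \coloneqq 2kU$, and define $Z$, $p$, $D$ and $\Gamma$ from it as before. The rows are the vectors $B \in (\{0\}\cup\Gamma)^k$ in lexicographic order. An axiom is accepted if it is accepted in each coordinate, and the zero row is defined as before.

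A split chooses, for each coordinate $i$, a number $y_i \in \{0\} \cup [1,B_i/2]$ and the tail that receives it. The other tail receives $B_i - y_i$. Rounding all these numbers independently with $\rnd{\cdot}{J}$ gives random rows $X_1, X_2 \leq B$, and the split offers $\lceil \Ex T_u(X_1) + \Ex T_w(X_2) \rceil$. This replaces offer (iii). Offer (iv) is made if all costs are minimised, once for each coordinate that can be lowered.

For a fixed assignment of the tails, the expectation is piecewise linear in each $y_i$, with $\calO(K)$ breakpoints that do not depend on the other coordinates. It is therefore enough to try $\calO(K^k)$ splits per rule and row. If $B \neq 0$, a split refers to row $B$ for at most one tail $u$. If all costs are minimised, the table is nonincreasing in each coordinate, so this offer is at least $T_u(B)$. The rows can thus be filled as in Lemma \ref{lemma:runtime}, in total time $\calO(MK^{2k} + MK^k\log M)$.

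Let $P$ have doubled costs $x_1, \dots, x_k$, and let $B$ be a row with $B_i = 0$ exactly if $x_i = 0$. We claim that
\[
T_v(B) \leq Wr(P) + \sum_{i \colon x_i > 0} \bigl( x_i - 1 + Zx_i^{65}\psi(B_i/x_i) \bigr).
\]
For $B = 0$, this holds by definition. It is trivial if some $B_i/x_i$ lies outside $[1/(1+\gamma), 1+\gamma]$. Otherwise, we follow the induction of Lemma \ref{lemma:upper} and split each coordinate in proportion to the costs of the two subtrees. Lemma \ref{lemma:split} with $j = J$ holds for all $\alpha \leq 1/2$, and it applies to each summand with $y_i > 0$. A summand with $y_i = 0$ passes unchanged to one subtree. The ceiling has an effect only if some $y_i$ is positive, and then the term $x_i - 1$ pays for it. This proves the claim. Rounding each positive $x_i \leq U$ up to $\Gamma$ now gives a row with $T_v(B) \leq Wr(P) + kU$.

For the witnesses, let $q_i \coloneqq \pm p/2$ according to the direction of coordinate $i$, and let $\mu_i(P) \coloneqq c_i(P)^{q_i}$ and $\mu_i(\bot) \coloneqq 0$. The construction in Lemma \ref{lemma:witness} gives one distribution with $\Ex\rho \leq T_v(B)$. The calculation there, applied to each coordinate of this distribution, gives $\Ex\mu_i \leq DB_i^{q_i+64}$ if $B_i > 0$. It gives $\Ex\mu_i = 0$ if $B_i = 0$ and $c_i$ is minimised. A basic solution of these linear constraints uses at most $k+2$ witnesses, which we store.

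Finally, we use \eqref{eq:extract} with one term for each coordinate with $B_i > 0$. The right-hand side becomes $Wr(P) + 3kU/2 < W(r(P)+1)$. The bounds on $r(P')$ and on each $c_i(P')$ follow as in Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}

We have shown that every min-plus dynamic program with nonnegative costs and a nonnegative integer resource admits an FPTAS with runtime $\softO(M/\varepsilon^2)$. The size of a solution, which determines the length of the table in schemes based on rounding, enters only through its logarithm.

Two questions remain for programs that branch. The first is whether the dependence on $\log R$ can be removed, so that real resource values are covered as in \cite{holzmuller2017, lorenz2001}. The second is whether the work per rule can be reduced to polylogarithmically many min-plus convolutions of length about $1/\varepsilon$, so that any faster convolution algorithm would carry over.

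\end{document}
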